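# Stencil VR: A Third Gradient per Sample Improves the Time Complexity of Parallel Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods evaluate each data sample at two points. For oracle complexity this is known to be enough, however smooth the losses are. We ask whether it is also enough for time complexity on workers of unequal speeds, in the multi-point protocol of Tovmasyan et al. (2026). It is not. Under mean-squared smoothness of order $p$, there are clusters on which each additional point per sample, up to $p+1$, lowers the minimax time by a polynomial factor. For example, with $p=2$ the optimal time on one such cluster is $\Theta(\varepsilon^{-5/4})$ with two points and $\Theta(\varepsilon^{-9/8})$ with three. We propose Stencil VR, bound its running time on any cluster, and prove a lower bound for all randomized algorithms that depends on the number of points. The two bounds agree up to constants on a family of clusters with a few fast workers and a large pool of slow ones. On the clusters that show the hierarchy, zero-respecting algorithms gain nothing from the extra points.

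**Table 1.** Time to reach $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$ with at most $B$ points per sample. Here $S=\sigma/\sqrt\varepsilon$, $K=\bar L\Delta/(\sigma\sqrt\varepsilon)$, $r=\min\{B-1,p\}$, and $T$ is defined in (1). The parameters range over $1\le m\le S$ and $S^{-1/p}\le\lambda\le1$. The last column evaluates each bound on the cluster of Example 6.3.

| Result | Time complexity | Example |
|---|---|---|
| Rennala MVR, $B=2$ (Tovmasyan et al., 2026) | $KS\,T(S)$ | $\varepsilon^{-3/2}$ |
| Their lower bound ($p=1$, any $B$) | $K\,T(S^2)$ | $\varepsilon^{-1}$ |
| Stencil VR (**new**, Theorem 5.3) | $K\min_m (S/m)^{1/r}\big[T(d^{r-1}S^2)+mT(m)\big]$ | $\varepsilon^{-5/4}$ for $B=2$; $\varepsilon^{-9/8}$ for $B=3$ |
| Lower bound, all algorithms (**new**, Theorem 6.1) | $K\max_\lambda T(\lambda^{2r}S^2)/\lambda$ | $\varepsilon^{-5/4}$ for $B=2$; $\varepsilon^{-9/8}$ for $B=3$ |

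## 1 Introduction

On a cluster whose machines run at different speeds, counting gradients is a poor guide to running time. Tyurin and Richtárik (2023) therefore studied stochastic optimization in terms of elapsed time. Tovmasyan et al. (2026) extended this theory to variance reduction, with a protocol in which a worker evaluates one sample at up to $B$ points.

The budget $B$ appears in neither of their bounds. Their method, Rennala MVR, uses two points, and their lower bound is the same for every $B$. This agrees with the sequential theory. There, two points attain the optimal rate, and neither more points nor more smoothness improves it (Arjevani et al., 2020, 2023).

We ask: *can a third gradient of the same sample ever save time?*

We show that it can, and that with enough smoothness so can a fourth, a fifth, and so on.

### 1.1 Contributions

- We introduce Stencil VR, which uses $r+1$ collinear points per sample, and bound its time on any cluster (Section 5).
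- We prove a lower bound that depends on $B$, for any cluster and all randomized algorithms (Theorem 6.1).
- We determine the minimax time on a family of two-speed clusters. It forms a strict polynomial hierarchy for $B=2,\dots,p+1$ (Corollary 6.2).
- We show that zero-respecting algorithms stay at the two-point rate for every $B$ (Proposition 6.4).

### 1.2 Related Work

Time complexity has also been studied for finite sums (Tyurin et al., 2024) and for varying speeds (Tyurin, 2025). Jiang et al. (2026) analyze variance reduction with delayed feedback. The variance-reduced methods in this literature use pairs of points, as do SARAH (Nguyen et al., 2017), SPIDER (Fang et al., 2018) and STORM (Cutkosky and Orabona, 2019). We take the recursive estimator and the normalized step from SARAH and SPIDER.

Taylor control variates are established (Wang et al., 2013; Gower et al., 2018). Closest to our method is that of Wu et al. (2026), who track Taylor remainders recursively for finite sums, using derivative oracles and stored derivatives of every component. Zhou et al. (2026) build high-order models from one batch of exact queries. Our addition is an estimator of the change in the remainder that needs only $r+1$ gradients of any one sample.

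Our lower bound uses a chain (Carmon et al., 2020), random hidden vectors (Nemirovski, 1994), and a smooth selection of the last active link adapted from Arjevani et al. (2023). The Bernoulli noise of the latter paper treats all values of $B$ alike. We use a Gaussian random field instead and control it by polynomial interpolation.

## 2 Problem Setup

We minimize $f(x)=\mathbb E_{\xi\sim\mathcal D}[f(x;\xi)]$ over $\mathbb R^d$, starting from $0$, with a server and $n$ workers.

**Assumption 2.1 (Computation model).** A *job* is a list of $k\le B$ points. Worker $i$ draws a fresh $\xi$ and returns $\nabla f(\cdot\,;\xi)$ at these points after $\tau_i(k)\in[\tau_i,k\tau_i]$ seconds. The times $0<\tau_1\le\dots\le\tau_n$ are known. Each worker runs one job at a time, without interruption. Communication and server computation are free.

For $b>0$, put

$$T(b)=\min_{j\in[n]}\Big(\sum_{i=1}^j\frac1{\tau_i}\Big)^{-1}(b+j).\tag{1}$$

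This function is nondecreasing, and $T(sb)\le sT(b)$ for $s\ge1$. The next lemma is essentially due to Tyurin and Richtárik (2023).

**Lemma 2.2 (Proof in Appendix A).** Any $b$ given jobs can be completed in time $B\,T(b)$. An interval in which $b\ge1$ jobs both start and finish has length at least $T(b)/2$.

### 2.1 Assumptions

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Assumption 2.3.** We have $f(0)-\inf f\le\Delta$. For all $x$, $\mathbb E\nabla f(x;\xi)=\nabla f(x)$ and $\|\nabla f(x;\xi)-\nabla f(x)\|_{L^2}\le\sigma$.

**Assumption 2.4 (Mean-squared smoothness of order $p$).** The map $\mathcal G:x\mapsto\nabla f(x;\cdot)\in L^2(\mathcal D;\mathbb R^d)$ is $p$ times continuously differentiable. For all $x$ and all unit vectors $v_i$,

$$\|D^j\mathcal G(x)[v_1,\dots,v_j]\|_{L^2}\le\sigma(\bar L/\sigma)^j,\qquad 1\le j\le p.$$

The case $j=1$ is the usual mean-squared smoothness, and $j=2$ is its analogue for sample Hessians. If these derivatives are bounded at all, the assumption holds for some $\bar L$.

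Let $m_{\rm time}(B)$ be the infimum of the times by which some randomized algorithm outputs $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$ on every such problem in dimension $d$. Throughout, $B\ge2$ and

$$r=\min\{B-1,p\},\qquad S=\frac{\sigma}{\sqrt\varepsilon}\ge1,\qquad K=\frac{\bar L\Delta}{\sigma\sqrt\varepsilon}\ge1.$$

The constants $c,C$, and those in $O$ and $\Theta$, depend only on $p$ and $B$. Replacing $f(x;\xi)$ by $\bar L\sigma^{-2}f(\sigma x/\bar L;\xi)$, we assume in the algorithm and the proofs that

$$\sigma=\bar L=1,\qquad\varepsilon=S^{-2},\qquad\Delta=K/S.$$

## 3 Background and Motivation

This section is informal. The gradient must be known to accuracy $1/S$ along a path of length about $K$. A difference of two gradients at distance $\lambda$ cancels the constant part of the noise and leaves noise of size $\lambda$. With $r+1$ collinear points, all terms of degree below $r$ cancel and the noise has size $\lambda^r$. Detecting a feature of $f$ of width $\lambda$ should then take $\lambda^{2r}S^2$ samples. The path can meet $K/\lambda$ such features, which suggests the time $KT(\lambda^{2r}S^2)/\lambda$.

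For one worker, $T$ is linear. The worst width is $\lambda=1$, where $r$ plays no role. Now add many slow workers. All large batches take about the same time, so the worst width becomes the largest one that the fast worker can resolve during one slow job. This width is below $1$ and grows with $r$.

## 4 Stencil VR

Fix an anchor $a$. Split the stochastic gradient into a Taylor polynomial and a remainder:

$$P(x;\xi)=\sum_{j=0}^{r-1}\frac1{j!}D^j\mathcal G(a)[x-a]^j(\xi),\qquad R(x;\xi)=\nabla f(x;\xi)-P(x;\xi).$$

Denote their means by $P(x)$ and $R(x)$. We first describe the estimators using exact directional derivatives.

**Polynomial samples.** For each $1\le j<r$ and each $I=(i_1,\dots,i_j)\in[d]^j$, draw an independent sample $\xi_I$ and independent uniform signs $s_1,\dots,s_j$. Set

$$\hat D_I=\frac{s_1\cdots s_j}{j!}D^j\mathcal G(a)\Big[\sum_l s_le_{i_l}\Big]^j(\xi_I),\qquad \hat P(a+w)=\sum_{j=1}^{r-1}\frac1{j!}\sum_{I\in[d]^j}\hat D_I\,w_{i_1}\cdots w_{i_j}.$$

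**Remainder increments.** For $r\ge2$, computing $R(x';\xi)-R(x;\xi)$ directly would use more than $r+1$ points. Instead, we stretch the segment from $x$ to $x'$ by an integer factor $m$. Put $w_i=x+im(x'-x)$ for $0\le i<r$, and let $\ell_i$ be the Lagrange polynomials for the nodes $0,\dots,r-1$. With independent samples $\xi,\xi_0,\dots,\xi_{r-1}$, define

$$\hat Z(x,x')=\Big[\nabla f(x';\xi)-\sum_{i}\ell_i(\tfrac1m)\nabla f(w_i;\xi)\Big]+\sum_i\big(\ell_i(\tfrac1m)-\ell_i(0)\big)R(w_i;\xi_i).\tag{2}$$

**Implementation.** The algorithm replaces each $D^j\mathcal G(a)[w]^j(\xi)$ by the finite difference

$$h^{-j}\sum_{l=0}^j(-1)^{j-l}\binom jl\nabla f(a+lhw;\xi).\tag{3}$$

Then $\hat P$ costs at most $rd^{r-1}$ jobs and $\hat Z$ costs at most $r+1$ jobs. Every job consists of at most $r+1\le B$ collinear points.

### 4.1 Algorithm Description

> **Algorithm 1: Stencil VR**
>
> Set $x=0$. Repeat for $M$ epochs:
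>
> 1. Set $a=x$. Let $g$ be the average of $b_0$ stochastic gradients at $a$. Collect $mJb_1$ independent polynomial samples at $a$.
> 2. Repeat for $m$ segments:
>    - Set $y=x$.
>    - Do $J$ times: record $(x,g)$; set $x^+=x-\eta g/\|g\|$; add to $g$ the average of $\hat P(x^+)-\hat P(x)$ over $b_1$ unused polynomial samples; set $x=x^+$.
>    - Add to $g$ the average of $b_2$ fresh copies of $\hat Z(y,x)$.
>
> Keep the half of the records, rounded up, with the smallest $\|g\|$. Output the point of one of them, chosen uniformly.

If $g=0$, the step is zero. Step 1 is one large batch, which suits slow workers. Step 2 needs a sequence of small batches, which suits fast ones.

### 4.2 Connection to Rennala MVR

For $r=1$ we have $\hat P=0$, and (2) reduces to $\nabla f(x';\xi)-\nabla f(x;\xi)$. This is the gradient pair of Rennala MVR. Algorithm 1 is then a parallel SPIDER, which restarts its estimator where Rennala MVR uses momentum.

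## 5 Theoretical Results

### 5.1 Iteration Complexity

**Lemma 5.1 (Proof in Appendix A).** Let $x,x'$ lie within distance $\lambda\le1$ of $a$. With exact derivatives:

1. $\hat P(x')-\hat P(x)$ has mean $P(x')-P(x)$ and variance at most $C\|x'-x\|^2$.
2. If $\|x'-x\|\le\lambda/m$, then $\|R(x')-R(x)\|\le\lambda^r/m$. Moreover, $\hat Z(x,x')$ has mean $R(x')-R(x)$ and $L^2$ norm at most $C\lambda^r/m$.

**Theorem 5.2 (Iteration complexity; proof in Appendix B).** Under Assumptions 2.3 and 2.4, fix an integer $1\le m\le S$ and set

$$\delta=\frac1{20S},\quad\lambda=(m\delta)^{1/r},\quad J=\Big\lceil\frac{\lambda}{m\delta}\Big\rceil,\quad\eta=\frac{\lambda}{mJ},\quad M=\Big\lceil\frac{20K}\lambda\Big\rceil.$$

Take $b_0=\lceil\delta^{-2}\rceil$, $b_1=\lceil CmJ\rceil$, $b_2=\lceil Cm\rceil$ and $h=c\delta^2d^{-r}$. Then Algorithm 1 outputs $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$.

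### 5.2 Time Complexity

**Theorem 5.3 (Time complexity; proof in Appendix B).** Under Assumption 2.1, the run in Theorem 5.2 takes time

$$O\Big(K\Big(\frac Sm\Big)^{1/r}\big[T(d^{r-1}S^2)+m\,T(m)\big]\Big).$$

**Comparison with Rennala MVR.** For $r=1$ and $m=\lfloor S\rfloor$, the bound is $O(KS\,T(S))$, which is the guarantee of Rennala MVR. For $m<S$, raising $r$ reduces the number of epochs and enlarges the first batch of each epoch. A large pool of workers absorbs that cost.

## 6 Lower Bound on Time Complexity

### 6.1 Randomized Algorithms

An algorithm may choose its jobs, their timing and its output as any measurable functions of a random seed and the replies received so far.

**Theorem 6.1 (Proof in Appendix C).** Suppose that

$$K\ge C,\qquad d\ge C\big(S^2+KS\log(2nKS)\big).\tag{4}$$

Then, on every cluster,

$$m_{\rm time}(B)\ge cK\max_{S^{-1/p}\le\lambda\le1}\frac{T(\lambda^{2r}S^2)}{\lambda}.$$

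The bound also holds if the algorithm is credited with the best of all its query points.

At $\lambda=1$ this is the rate $KT(S^2)$ of Tovmasyan et al. (2026). On $n\le S$ identical workers, that rate matches Theorem 5.3 with $r=1$, so two points are optimal there.

### 6.2 Two-Speed Clusters

Let $n_1$ workers have time $\tau$ and let the others have time $\tau'\ge n_1\tau$. Put $Q=n_1\tau'/\tau$. This is roughly the number of jobs that the fast workers finish during one slow job.

**Corollary 6.2.** Assume (4), $n\ge d^{r-1}S^2$ and $S^{2-2r/p}\le Q\le S^2$. Then

$$m_{\rm time}(B)=\Theta\left(\frac{\bar L\Delta}{\sigma\sqrt\varepsilon}\;\tau'\;\Big(\frac{\sigma^2}{\varepsilon Q}\Big)^{\frac1{2\min\{B-1,\,p\}}}\right).$$

*Proof.* Take $m=\lfloor\sqrt Q\rfloor\le\tau'/\tau$ in Theorem 5.3. Choosing $j=n$ in (1) gives $T(d^{r-1}S^2)\le2\tau'$. Choosing $j=n_1$ gives $mT(m)\le\tau(m^2/n_1+m)\le2\tau'$.

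For the lower bound, $\sum_{i\le j}1/\tau_i\le(Q+j)/\tau'$ for every $j$, so $T(Q)\ge\tau'$. Apply Theorem 6.1 with $\lambda=(Q/S^2)^{1/(2r)}$. ∎

Since (4) involves $n$ only through its logarithm, one cluster satisfies the hypotheses for all $B=2,\dots,p+1$. Take $d=\lceil C(S^2+KS)\log(2KS)\rceil$, $n=\lceil d^{p-1}S^2\rceil$ and $Q=S^{2-2/p}$. Then

$$m_{\rm time}(B)=\Theta\big(K\tau'S^{\frac1{p(B-1)}}\big),\qquad B=2,\dots,p+1,$$

and each additional point lowers the exponent.

**Example 6.3.** Fix $\sigma,\bar L,\Delta$. In the cluster above take $p=2$, $n_1=1$, $\tau=1$ and $\tau'=S$. Up to logarithms, $d$ has order $\varepsilon^{-1}$ and $n$ has order $\varepsilon^{-2}$. As $\varepsilon\to0$,

$$m_{\rm time}(2)=\Theta(\varepsilon^{-5/4}),\qquad m_{\rm time}(3)=\Theta(\varepsilon^{-9/8}).$$

Thus Stencil VR with three points has a better worst-case time than every two-point method.

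### 6.3 Zero-Respecting Algorithms

An algorithm is *zero-respecting* if its queries and output use only coordinates in which some previously received gradient was nonzero. Lower bounds on time are usually stated for this class. Algorithm 1 belongs to it when $r=1$. For $r\ge2$ it probes every coordinate, and leaving the class is necessary.

**Proposition 6.4 (Proof in Appendix D).** Let $K\ge C$, $d\ge2KS$ and $S^{-1/p}\le\lambda\le1$. For every $B$, a zero-respecting algorithm needs time at least $cKT(\lambda^2S^2)/\lambda$ on some problem satisfying Assumptions 2.3 and 2.4.

On the two-speed clusters with $S^{2-2/p}\le Q\le S^2$, the choice $\lambda=\sqrt Q/S$ gives the rate of Corollary 6.2 for $B=2$.

## 7 Conclusion

Beyond two, the number of points per sample does not affect the worst-case oracle complexity. It does affect the exponent of the time complexity on heterogeneous clusters.

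The separation requires $p\ge2$. We have proved that the bounds match only on the clusters identified in Section 6, and the minimax time on an arbitrary cluster remains open. Our method uses a pool of $d^{r-1}\sigma^2/\varepsilon$ workers, exact finite differences and free server computation, so we make no claim about its practical performance. We have not determined the smallest pool for which a third point helps.

## A Proofs of Lemmas

### A.1 Proof of Lemma 2.2

Let $j$ attain the minimum in (1). Then $\sum_{i\le j}\lfloor T(b)/\tau_i\rfloor\ge b$. Giving worker $i$ at most $\lfloor T(b)/\tau_i\rfloor$ jobs proves the first claim.

For the second, let the interval have length $t$, and let $j\ge1$ count the workers with $\tau_i\le t$. Then $t\sum_{i\le j}1/\tau_i\ge\max\{b,j\}\ge(b+j)/2$. ∎

### A.2 Proof of Lemma 5.1

*Part 1.* Expand $\hat D_I$ by multilinearity. After averaging over the signs, only the $j!$ terms that use each sign once remain. Hence $\mathbb E\hat D_I=D^j\nabla f(a)[e_{i_1},\dots,e_{i_j}]$, which gives the mean.

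The $\hat D_I$ are independent and have $L^2$ norm at most $j^j/j!$. With $w=x-a$ and $w'=x'-a$, the variance is therefore at most

$$C\sum_{j<r}\|w'^{\otimes j}-w^{\otimes j}\|^2\le C\|w'-w\|^2.$$

*Part 2.* Taylor's theorem gives $\|DR\|\le\lambda^{r-1}$ on the ball of radius $\lambda$ about $a$. This proves the first bound.

On the line through $x$ and $x'$, the polynomial $P$ has degree below $r$, so Lagrange interpolation reproduces it. The bracket in (2) thus has mean $R(x')-\sum_i\ell_i(1/m)R(w_i)$. Adding the mean of the last sum gives $R(x')-R(w_0)=R(x')-R(x)$.

The curve $\varphi(s)=\mathcal G(x+sm(x'-x))$ satisfies $\|\varphi^{(r)}\|_{L^2}\le\lambda^r$. The bracket is its interpolation error at $s=1/m$. By the Hermite–Genocchi integral formula, which holds for Hilbert-valued curves, this error has $L^2$ norm at most

$$\frac{\lambda^r}{r!}\prod_{i=0}^{r-1}\Big|\frac1m-i\Big|\le\frac{\lambda^r}m.$$

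Finally, $\|w_i-a\|\le r\lambda$, so $\|R(w_i;\xi_i)\|_{L^2}\le C\lambda^r$. Its coefficient in (2) is at most $C/m$ in absolute value. ∎

## B Proofs of Upper Bounds

### B.1 Proof of Theorem 5.2

Let $N=mJ$ be the number of steps in an epoch. Since $m\delta\le\lambda\le1$, we have $N\le2/\delta$ and $\eta\le\delta$. An epoch stays within distance $\lambda$ of its anchor, and a segment has length at most $\lambda/m$. So Lemma 5.1 applies, with $\lambda^r/m=\delta$.

**Estimation error.** Fix a record $(x,g)$, and let $y$ be the start of its segment. The vector $g$ is the sum of the anchor estimate, at most $N$ polynomial averages and at most $m$ remainder averages. Let $\bar g$ be the same sum, at the same points and samples, with exact derivatives in place of (3).

Expression (3) is the average of $D^j\mathcal G(a+h(t_1+\dots+t_j)w)[w]^j$ over $t\in[0,1]^j$. Since $j+1\le p$ and $\|w\|\le r$, its $L^2$ error is at most $Ch$. Consequently

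$$\|g-\bar g\|_{L^2}\le CNd^{r-1}h\le\delta/4.$$

Reveal the samples in the order in which they are used. Each batch of increments is independent of the points at which it is evaluated. The centered summands of $\bar g$ are therefore martingale differences. Their conditional means telescope to $P(x)+R(y)$, because $P(a)=\nabla f(a)$ and $R(a)=0$. Thus

$$\mathbb E\|\bar g-P(x)-R(y)\|^2\le\frac1{b_0}+\frac{CN\delta^2}{b_1}+\frac{Cm\delta^2}{b_2}\le3\delta^2.$$

Also $\|R(x)-R(y)\|\le\delta$. Altogether, $e=g-\nabla f(x)$ satisfies $\|e\|_{L^2}\le(\tfrac14+\sqrt3+1)\delta\le3\delta$.

**Descent.** Since $f$ is $1$-smooth,

$$f(x^+)\le f(x)-\eta\|g\|+\eta\|e\|+\eta^2/2.$$

Sum over the $MN$ records and use $MN\eta=M\lambda\ge\Delta/\delta$. Writing $\operatorname{avg}$ for the average over records, every run satisfies

$$\operatorname{avg}\|g\|\le\tfrac32\delta+\operatorname{avg}\|e\|.$$

Each kept record has $\|g\|\le2\operatorname{avg}\|g\|$. So the selected $g$ has $L^2$ norm at most $9\delta$. Given the run, the selected error has second moment at most $2\operatorname{avg}\|e\|^2$. Hence

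$$\|\nabla f(\hat x)\|_{L^2}\le(9+3\sqrt2)\delta<1/S.\qquad∎$$

### B.2 Proof of Theorem 5.3

Step 1 uses at most $b_0+Nb_1rd^{r-1}\le Cd^{r-1}S^2$ jobs, all specified at the start of the epoch. Each of the $m$ segments uses one batch of at most $Cm$ jobs. By Lemma 2.2, an epoch takes time $O(T(d^{r-1}S^2)+mT(m))$. There are $M=O(K(S/m)^{1/r})$ epochs. ∎

## C Proof of the Lower Bound

The hard function has $H$ stages. To pass stage $k$, the algorithm must bring a register $y$ close to a hidden key $u_k$. A block $z_k$ then records the success. All the keys $u_k$ lie in the same register, so a single noise field of bounded variance hides all of them.

### C.1 The Function

Fix smooth, radial, nonincreasing functions with values in $[0,1]$, each constant near the origin:

- $\psi(a)=1$ for $\|a\|\le\frac18$, and $\psi(a)=0$ for $\|a\|\ge\frac14$.
- $\Lambda(a)=0$ for $\|a\|\ge\frac12$, and $\|\nabla\Lambda(a)\|\ge1$ for $\frac18\le\|a\|\le\frac14$.
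- $\omega(a)=1$ for $\|a\|\le10$, $\omega(a)=0$ for $\|a\|\ge30$, and $\|\nabla\omega\|\le\frac1{10}$.

We use the same profiles in every dimension, so their derivatives have dimension-free bounds. Put $\pi(a)=\omega(a)a$. For $\|u\|\le2$, the function $\langle u,\pi\rangle$ is bounded by $60$ and its gradient by $8$. Let $\Gamma$ be smooth and nondecreasing, with $\Gamma=0$ on $(-\infty,0]$ and $\Gamma=1$ on $[1,\infty)$.

Write $x=(y,z_1,\dots,z_H)\in\mathbb R^{d_1}\times(\mathbb R^{d_2})^H$. Given keys $u_k\in\mathbb R^{d_1}$ and $v_k\in\mathbb R^{d_2}$, define

$$s_0=1,\qquad s_k=\psi(z_k-v_k),\qquad E_k=\sum_{l=k}^Hs_l^2,\qquad w_k=\Gamma(E_{k-1})-\Gamma(E_k),$$

$$U_k=\langle u_k,\pi(y)\rangle+\psi(y-u_k)\big(60+\langle v_k,\pi(z_k)\rangle\big),$$

$$F(x)=\tfrac12\|x\|^2-A\sum_{k=1}^H\Lambda(z_k-v_k)-\sum_{k=1}^Hw_kU_k.$$

**Lemma C.1.** There is a constant $A$ such that, if all keys have norm at most $2$:

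1. $F(0)-\inf F\le CH$, and $\|D^jF\|\le C$ for $2\le j\le p+1$.
2. $\|\nabla F(x)\|\le\frac18$ implies $\|z_H-v_H\|\le\frac18$.

*Proof. Part 1.* By polarization, it suffices to bound derivatives along a unit vector $e$. Let $e_l$ be its $z_l$-block, and put $e_0=0$. For $0\le j\le p+1$,

$$|\partial_e^j(s_l^2)|\le C(s_l^2+\|e_l\|^2).\tag{5}$$

Write $w_k=s_{k-1}^2\int_0^1\Gamma'(E_k+\theta s_{k-1}^2)\,d\theta$. Where $E_k\ge1$, the integral vanishes together with all its derivatives. Where $E_k<1$, we have $E_{k-1}<2$, so (5) bounds the derivatives of the integral by $C$.

The sum of $s_{k-1}^2$ over the indices with $E_k<1$ is below $2$. Using (5) again, $\sum_k|\partial_e^jw_k|\le C$. Each $U_k$ has bounded derivatives. Hence $W=\sum_kw_kU_k$ has derivatives of orders $0,\dots,p+1$ bounded by a constant $C_0$ independent of $A$.

Set $A=C_0+4$. For $j\ge2$, the $\Lambda$-terms contribute at most $CA\sum_k\|e_k\|^j\le CA$ to $\partial_e^jF$. Finally, $F(0)\le C_0$ and $F\ge-AH-C_0$.

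*Part 2.* Suppose $\|\nabla F(x)\|\le\frac18$. If $\frac18\le\|z_l-v_l\|\le\frac14$ for some $l$, then $\|\nabla_{z_l}F\|\ge A-\|z_l\|-C_0>1$, which is impossible. So each $s_l$ is constant near $x$, equal to $0$ or $1$.

Assume $s_H=0$, and let $k-1$ be the last index with $s_{k-1}=1$. Near $x$ we have $w_k=1$, and all other weights vanish.

We use the following observation. For $\|u\|\le2$, $\kappa\ge0$ and $\chi\in\{\psi,\Lambda\}$, the gradient of

$$a\mapsto\tfrac12\|a\|^2-\langle u,\pi(a)\rangle-\kappa\chi(a-u)$$

has norm at least $\min\{2,\|a-u\|\}$. Indeed, for $\|a\|<10$ it equals $a-u$ times a factor of at least $1$. For $\|a\|\ge10$ its norm is at least $10-8$.

Applied to the $y$-block, this gives $\|y-u_k\|\le\frac18$, so $\psi(y-u_k)=1$. Applied next to the $z_k$-block, it gives $\|z_k-v_k\|\le\frac18$. Then $s_k=1$, contradicting the choice of $k$. ∎

### C.2 An Interpolation Lemma

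The dependence on $B$ enters here: $B$ points detect only $B-1$ derivatives.

We use Kergin interpolation (Kergin, 1980; Micchelli, 1980). For a smooth $\varphi$ and points $\bar x_0,\dots,\bar x_b$, the polynomial

$$Y(x)=\sum_{j=0}^b\int_{\Sigma_j}D^j\varphi\Big(\sum_{i\le j}\theta_i\bar x_i\Big)[x-\bar x_0,\dots,x-\bar x_{j-1}]\,d\theta\tag{6}$$

agrees with $\varphi$ at every $\bar x_i$. Here $\Sigma_j$ is the standard $j$-simplex, with uniform measure of mass $1/j!$.

**Lemma C.2.** Let $x_1,\dots,x_b\in\mathbb R^d$ be distinct, with $b\le B$, and let $\mathsf K_{il}=e^{-\|x_i-x_l\|^2/2}$. Suppose $\alpha$ is smooth and $\|D^j\alpha\|\le1$ for $0\le j\le B-1$. Then $\boldsymbol\alpha=(\alpha(x_i))_i$ satisfies $\boldsymbol\alpha^\top\mathsf K^{-1}\boldsymbol\alpha\le C$.

*Proof.* Restricting to the affine hull of the points, we may assume $d\le B$. At each of the points, $\alpha=\sum_i\alpha_i$, where

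$$\alpha_i(x)=\alpha(x)\,\psi(x-x_i)\prod_{l<i}\big(1-\psi(x-x_l)\big).$$

By the triangle inequality it suffices to treat one $\alpha_i$. Translate so that $x_i=0$. Then $\alpha_i$ is supported in $\|x\|\le\frac14$.

Call $x_l$ *far* if $\|x_l\|>1$, and set $\Pi(x)=\prod_{l\text{ far}}\|x-x_l\|^2/\|x_l\|^2$. This polynomial has bounded coefficients and is at least $4^{-B}$ on $\|x\|\le\frac12$. So $\varphi=\alpha_ie^{\|x\|^2/2}/\Pi$, extended by zero, has derivatives up to order $B-1$ bounded by $C$.

Let $Y$ be its interpolant (6) at the points that are not far. These lie in the unit ball, so $Y$ has bounded coefficients. The function $Y\Pi e^{-\|x\|^2/2}$ agrees with $\alpha_i$ at all $b$ points, since both vanish at the far ones.

Expanding $e^{\langle x_l,x_{l'}\rangle}$ gives $\mathsf K=\Phi\Phi^\top$, where $\Phi_{l\mu}=x_l^\mu e^{-\|x_l\|^2/2}/\sqrt{\mu!}$ and $\mu$ ranges over multi-indices. Since $Y\Pi$ has bounded degree and coefficients, the vector of values of $\alpha_i$ is $\Phi\gamma$ with $\|\gamma\|\le C$. The operator $\Phi^\top\mathsf K^{-1}\Phi$ is an orthogonal projection, and the claim follows. ∎

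### C.3 Proof of Theorem 6.1

**The instance.** Fix $\lambda\in[S^{-1/p},1]$. Put $\beta=16/S$ and $\rho=C_1\lambda$, with $C_1\ge1$ a large constant. Let

$$f(x)=\beta\rho\,F(x/\rho),\qquad H=\lfloor cK/\lambda\rfloor\in[1,KS].\tag{7}$$

If all keys have norm at most $2$, Lemma C.1 gives $f(0)-\inf f\le K/S$. It also gives $\|D^j\nabla f\|\le C/(C_1S\lambda^p)\le\frac12$ for $1\le j\le p$.

Let $\ell=1$ if $B-1\le p$, and $\ell=\lambda$ otherwise. Put $\nu=c\ell^p$. Define $f(x;\xi)=f(x)+\xi(x)$, where $\xi$ is the smooth centered Gaussian field with covariance $\nu^2\ell^2d^{-1}e^{-\|x-x'\|^2/(2\ell^2)}$. Its spectral representation gives, for $\gamma\sim\mathcal N(0,I_d)$ and unit vectors $a_i$,

$$\mathbb E\|D^j\nabla\xi(x)[a_1,\dots,a_j]\|^2=\frac{\nu^2}{d\,\ell^{2j}}\,\mathbb E\Big[\|\gamma\|^2\prod_i\langle\gamma,a_i\rangle^2\Big]\le\frac14,\qquad0\le j\le p.$$

So Assumptions 2.3 and 2.4 hold for such keys.

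Draw the keys independently, with $u_k\sim\mathcal N(0,I/d_1)$ and $v_k\sim\mathcal N(0,I/d_2)$. With $C_2\ge1$ the constant in (9) below, set

$$q=\Big\lfloor\frac{\lambda^{2r}S^2}{4C_2}\Big\rfloor,\qquad t=\tfrac14H\,T(q+1).$$

Count the output as one more submitted point. Since $T(q+1)\le(q+2)\tau_1$, at most $N_*=CnHS^2$ points are submitted by time $t$. Take $d_2=\lceil C\log(2nKS)\rceil$ and $d_1=d-Hd_2$. By (4), $d_1\ge\max\{d/2,\,3Bq,\,d_2\}$.

**An auxiliary run.** A point $x=\rho(y,z)$ *hits stage $k$* if $\|y-u_k\|\le\frac12$ or $\|z_k-v_k\|\le\frac12$. If it hits no stage $l\ge k$, then near $(y,z)$ the function $F$ coincides with

$$F_k=F_k^0-\alpha\cdot\langle u_k,y\rangle,\qquad\alpha=\Gamma(s_{k-1}^2)\,\omega(y).\tag{8}$$

Here $F_k^0$ and $\alpha$ depend only on the keys of index below $k$.

Run the algorithm with $F_k$ in place of $F$, using the same seed and the same Gaussian fields. The two runs agree up to and including the first submission that hits a stage $l\ge k$.

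Call a job *informative* if one of its points hits stage $k-1$. For $k=1$, call every job informative. In the auxiliary run, only informative replies involve $u_k$. No reply involves $v_k$ or any key of index above $k$.

**The posterior of $u_k$.** Fix the index of a submitted point in the auxiliary run. Condition on the seed, the keys of index below $k$, and all replies received before that submission. Suppose at most $q$ of these replies are informative.

After repeated points are removed, informative reply $j$ equals a known vector plus $\mathsf M_ju_k$ plus independent $\mathcal N(0,\mathsf S_j)$ noise. The matrix $\mathsf S_j$ is invertible, because the field has a positive spectral density. Queries are functions of the seed and earlier replies. So Bayes' rule shows that the posterior of $u_k$ is Gaussian with precision matrix

$$d_1I+\sum_j\mathsf M_j^\top\mathsf S_j^{-1}\mathsf M_j.$$

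Let $\mathcal V\subset\mathbb R^{d_1}$ be the orthogonal complement of the $y$-blocks of the points in these informative jobs. Then $\dim\mathcal V\ge d_1-Bq\ge2d_1/3$. Fix a unit vector $v\in\mathcal V$, and let $\bar v=(v,0)\in\mathbb R^d$.

Let $x_i$ be the points of job $j$. By (8), $\mathsf M_jv=-\beta\,\boldsymbol\alpha\otimes\bar v$, where $\boldsymbol\alpha=(\alpha(x_i/\rho))_i$. The $(i,l)$ block of $\mathsf S_j$ is

$$\frac{\nu^2}d\,\mathsf K_{il}\Big(I-\frac{(x_i-x_l)(x_i-x_l)^\top}{\ell^2}\Big),\qquad\mathsf K_{il}=e^{-\|x_i-x_l\|^2/(2\ell^2)}.$$

Since $\bar v$ is orthogonal to every $x_i$, we have $\mathsf S_j(\mathbf a\otimes\bar v)=\frac{\nu^2}d(\mathsf K\mathbf a)\otimes\bar v$ for every vector $\mathbf a$.

Apply Lemma C.2 to the points $x_i/\ell$ and the function $x\mapsto\alpha(\ell x/\rho)$. Its derivatives up to order $B-1$ are at most $C(\ell/\lambda)^{B-1}$. For either choice of $\ell$, we obtain

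$$v^\top\mathsf M_j^\top\mathsf S_j^{-1}\mathsf M_jv=\frac{d\beta^2}{\nu^2}\,\boldsymbol\alpha^\top\mathsf K^{-1}\boldsymbol\alpha\le\frac{Cd\,(\ell/\lambda)^{2(B-1)}}{S^2\ell^{2p}}\le\frac{C_2d_1}{\lambda^{2r}S^2}.\tag{9}$$

By the choice of $q$, the posterior precision on $\mathcal V$ is at most $5d_1/4$. Condition also on the component of $u_k$ in $\mathcal V^\perp$. Its component in $\mathcal V$ is then Gaussian with covariance at least $\frac4{5d_1}I$.

**Early hits are unlikely.** A Gaussian measure gives a ball of fixed radius the most mass when the ball is centered at the mean (Anderson, 1955). We also use $\mathbb P(\chi^2_b\le b/2)\le e^{-b/16}$ and $\mathbb P(\chi_b^2\ge4b)\le e^{-b/2}$ (Laurent and Massart, 2000). For the submitted point, these give

$$\mathbb P\big(\|y-u_k\|\le\tfrac12\big)\le\mathbb P\big(\chi^2_{\dim\mathcal V}\le\tfrac{5d_1}{16}\big)\le e^{-d_1/24}.$$

The key $v_k$ and all later keys still have their prior laws. Each is hit with probability at most $e^{-d_2/16}$.

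Take a union bound over $k$, the submitted points and the keys, and transfer back to the true run. Outside an event of probability at most

$$2H^2N_*e^{-d_2/24}+2He^{-d_2/2}\le\tfrac14,$$

both of the following hold:

- All keys have norm at most $2$.
- For every $k$, if the first hit of a stage $l\ge k$ occurs by time $t$, then at least $q+1$ replies informative for $k$ precede it.

**Counting time.** Let $t_k$ be the time of the first hit of a stage $l\ge k$, and let $t_0=0$. Jobs informative for $k$ start no earlier than $t_{k-1}$. Suppose both statements above hold and $t_H\le t$. Lemma 2.2 then gives $t_k-t_{k-1}\ge T(q+1)/2$ for all $k$. This forces $t_H\ge2t$, a contradiction.

By averaging, there are fixed keys of norm at most $2$ for which, with probability at least $\frac34$, no point submitted by time $t$ hits stage $H$. By Lemma C.1, all these points have $\|\nabla f\|>\beta/8=2/S$. The smallest squared gradient norm among them therefore has expectation at least $3\varepsilon$. Hence

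$$m_{\rm time}(B)\ge t\ge cK\,T(\lambda^{2r}S^2)/\lambda.\qquad∎$$

## D Proof of Proposition 6.4

We place the links of a chain in nearly bilinear terms and hide them with Bernoulli noise, as in Arjevani et al. (2023).

**The function.** Use scalar coordinates $x=(y_1,z_1,\dots,y_H,z_H)$ and leave any others unused. Write $x_{\ge k}=(y_k,z_k,\dots,y_H,z_H)$, and put $z_0=1$ and $y_{H+1}=0$. Let $\vartheta(s)=\tanh(\lambda s)/\lambda$, and define

$$F(x)=\sum_{k=1}^H\Big[y_k^2+z_k^2-\vartheta(z_{k-1})\vartheta(y_k)-6\,\Gamma(8y_k)(1+\tanh z_k)\Big].$$

Since $|\vartheta(s)|\le|s|$, we have $F(0)-\inf F\le13H$. Each summand involves three consecutive coordinates and has bounded derivatives of orders $2,\dots,p+1$. The same bounds therefore hold for $F$, up to a constant.

Suppose $\|\nabla F(x)\|\le\frac18$. We show by induction that $z_k\ge1$ for all $k$.

Assume $z_{k-1}\ge1$, so that $\vartheta(z_{k-1})>\frac34$. We have $\partial_{y_k}F\le2y_k-\vartheta(z_{k-1})\vartheta'(y_k)$. Since $\vartheta'$ is positive and exceeds $0.9$ on $[-\frac18,\frac18]$, this is below $-\frac18$ whenever $y_k\le\frac18$. Hence $\Gamma(8y_k)=1$.

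Let $z_k^-=\max\{-z_k,0\}$. For $k<H$, the inequality $\partial_{y_{k+1}}F\ge-\frac18$ gives $y_{k+1}\ge-\frac1{16}-\frac12z_k^-$. For $k=H$ this is trivial. Thus

$$\partial_{z_k}F\le2z_k+\tfrac1{16}+\tfrac12z_k^--6\operatorname{sech}^2z_k.$$

The right side is below $-\frac18$ for all $z_k\le1$, which completes the induction.

**The noise.** Let $\xi\sim\mathrm{Bernoulli}(\kappa)$, with $\kappa=\min\{1,C/(\lambda S)^2\}$. Set

$$F(x;\xi)=F(x)-\Big(\frac\xi\kappa-1\Big)V(x),\qquad V(x)=\sum_k\vartheta(z_{k-1})\vartheta(y_k)\,\psi(\lambda x_{\ge k}).$$

Then $V(x)=\lambda^{-2}\tilde V(\lambda x)$, where $\tilde V(x)=\sum_k\tanh(z_{k-1})\tanh(y_k)\psi(x_{\ge k})$ with $z_0=\lambda$.

Only indices with $\|x_{\ge k}\|\le\frac14$ contribute to the derivatives of $\tilde V$. Along a unit vector $e$, each derivative of the $k$-th term, up to order $p+1$, is at most

$$C\big(\tanh^2z_{k-1}+y_k^2+e_{z_{k-1}}^2+e_{y_k}^2\big).$$

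These quantities sum to at most $C$ over the contributing indices.

Scale $F(\cdot\,;\xi)$ as in (7). If $\kappa=1$, there is no noise. Otherwise, the gradient noise and its first $p$ derivatives have $L^2$ norm at most $C/(S\lambda\sqrt\kappa)$. This is at most $\frac12$ when the constant in $\kappa$ is large. So Assumptions 2.3 and 2.4 hold.

**Counting time.** Suppose $x_{\ge k}=0$. Then $\nabla F(x;\xi)$ vanishes on all blocks after $k$. If $\xi=0$, it also vanishes on block $k$. Indeed, $V$ cancels the couplings of index at least $k$ near $x$, and the radial factors have zero derivative in every zero coordinate.

Blocks are therefore revealed one at a time. Revealing block $k$ requires a job with $\xi=1$. For $k\ge2$, this job must have been submitted after block $k-1$ was revealed.

Given the past, the first $\lfloor1/(2\kappa)\rfloor$ such jobs to finish all have $\xi=0$ with probability at least $\frac12$. In that case stage $k$ lasts at least $cT(\lambda^2S^2)$, by Lemma 2.2. The number of these long stages stochastically dominates $\mathrm{Binomial}(H,\frac12)$, so it is at least $H/2$ with probability at least $\frac12$.

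On this event, every point produced before time $cHT(\lambda^2S^2)/2$ has $z_H=0$, and hence $\|\nabla f\|>2/S$. The expected squared gradient norm of the output is then at least $2\varepsilon$. Since $H\ge cK/\lambda$, the proposition follows. ∎
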